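# Facewise Hidden Convexity for Sparse Policy Deployment in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous relaxation of sparse policy deployment maximizes discounted return over row mixtures under one budget. It is nonconcave, and along a feasible segment the return can be any polynomial of degree $d$, the number of editable rows. We ask how much difficulty remains once it is known which rows are unchanged, mixed, and fully replaced. This pattern specifies a face of the policy cube. We prove that two local optima with the same face and return are joined by a segment of constant return and budget use. The set of optimal policies is therefore a union of at most $3^d$ polytopes. Within a face, local optimality has an exact second-order test and always comes with quadratic decay. Each strict local optimum solves an explicit convex program determined by its face and return. Local optima with different returns are ordered by budget use under an additional condition. One extra linear constraint destroys both uniqueness and quadratic decay.

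## 1 Introduction

Sparse deployment asks for a good policy that departs from a baseline in at most $k$ states. Peng [12] approaches it through a relaxation. Each of $d$ editable rows takes its proposed action with probability $x_i$, and one solves

$$
\max_{x\in\mathcal C_k}J(x),\qquad \mathcal C_k=\{x\in[0,1]^d:m(x)\le k\},\qquad m(x)=\sum_{i=1}^d x_i. \tag{1}
$$

Here $J$ is the discounted return, and we call $m(x)$ the *mass*. The candidate is then rounded with a certified loss. The continuous step itself is left to multistart local search. We study the landscape of that step.

Every policy has a pattern that records whether each $x_i$ is zero, fractional, or one. These patterns partition the cube into $3^d$ relatively open faces. Can two separate optimal policies have the same pattern? If the pattern is known, is the remaining problem tractable?

**Combinatorial and continuous difficulty.** A face holds at most one convex set of optimal policies. Given the face and return of a strict local optimum, a convex program recovers it, even when other points of that face are better. Both facts come from one feature of the budget. At a stationary point, visitation times advantage is the same in every mixed row. The Hessian then becomes a quadratic form on occupancy flows whose weights are inverse squared visitations.

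### 1.1 Illustrative example

Take a chain of $d$ states and a zero-reward sink, starting at state 1. At state $i$, one action earns $\gamma^{1-i}c_i$ and advances, with the sink following state $d$. The other action earns nothing and enters the sink. If $\xi_i\in\{x_i,1-x_i\}$ is the probability of advancing, then

$$
J(x)=\sum_{i=1}^d c_i\,\xi_1\cdots\xi_i .
$$

Let $d$ be even and alternate the two choices of $\xi_i$. On the segment $x=(t,1-t,t,1-t,\ldots)$, the mass is $d/2$ and $J=\sum_i c_it^i$. A segment inside one face can thus carry $d/2$ isolated maxima of equal height.

One constraint beyond the budget already produces such behaviour. Take $d=4$, $k=2$, $\xi=(1-x_1,x_2,x_3,x_4)$ and $c=(-11,13,0,36)$. Impose $x_1=x_2$ and write this common value as $1-t$. The budget gives $x_3x_4\le t^2$, so

$$
J\le\tfrac19-\tfrac19(6t-1)^2(3t-1)^2,
$$

with equality at $x_3=x_4=t$. There are exactly two optima, and both mix all four rows. With $c=(-5,6,0,16)$, the bound becomes $\frac1{16}-16(t-\frac14)^4$, and the unique optimum is flat to fourth order. Theorems 3.1 and 3.3 exclude both phenomena for (1).

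### 1.2 Related work

Without coupling between states, stationary policies of the gradient method are globally optimal under a coverage condition [1]. Linear constraints on occupancies lead to linear programs [3]. The budget in (1) constrains the policy probabilities themselves, so neither theory applies.

Coupled parameters are hard in general. Policy evaluation with a bounded number of deviating states was studied in [8]. For general polytopes, evaluation is NP-hard [15], and Suilen and Pérez proved it complete for the universal theory of the reals [14]. Parametric Markov chains have related completeness results [6]. Müller and Montúfar [10] bound the number of critical points on faces for memoryless policies under partial observation. We obtain uniqueness of the optimal set on each face, for the particular coupling in (1).

Peng [12, Proposition 4.3] shows that the return along a two-row exchange is a quotient of quadratics. This settles uniqueness at a fixed budget when only two rows are mixed. The chain example shows why that argument along a line does not extend.

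The closest structural results concern cubic polynomials. Ahmadi and Zhang [2] characterize their local minima, prove that these form a convex set, and find them by semidefinite programming. Testing local optimality is already hard at degree four [11]. We prove analogues of the cubic results for returns of unbounded degree. As in [2], our local test uses parabolic perturbations. The convexity of diagonal scaling is due to Sezginer and Overton [13], and its link with irreducibility appears in [4]. The new step is to connect such scalings with locally optimal policies.

### 1.3 Contributions

**Structure of optima.** Theorem 3.1 gives a necessary and sufficient second-order test on every face. Theorem 3.3 and Corollary 3.4 give uniqueness and describe the optimal set. They hold for all rewards, transitions, discounts, and initial distributions.

**Convex computation.** Theorem 4.2 gives the convex program and solves it to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Enumerating faces solves (1) with an additional factor $3^d$.

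**Ordering by mass.** Theorem 5.1 compares local optima with different returns under an explicit condition. It implies, with no condition, that the linearly penalized problem has at most one locally optimal value per face.

## 2 Preliminaries

Products, quotients, powers, and logarithms of vectors are taken componentwise. We write $\mathbf 1$ for the all-ones vector and $\Pi$ for orthogonal projection onto $\mathbf 1^\perp$. Running times refer to rational inputs in the bit model.

### 2.1 Problem setting and assumptions

We use the model of [12], with finitely many states, discount $\gamma\in(0,1)$, and initial distribution $\mu$. Its transitions and rewards are

$$
P(x)=P^0+\sum_{i=1}^d x_ie_id_i^\top,\qquad r(x)=r^0+\sum_{i=1}^d x_i\Delta r_i\,e_i .
$$

We assume only that $P^0$ and $P^1=P(\mathbf 1)$ are stochastic. Put $R(x)=(I-\gamma P(x))^{-1}$, $V(x)=R(x)r(x)$ and $J(x)=\mu^\top V(x)$.

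Fix a relatively open face $\mathcal F$ of the cube. Let $F$ be its set of mixed rows, and let $n=|F|$. Gradients, Hessians, and vectors indexed by editable rows are restricted to $F$. The mass $m$ still counts all $d$ coordinates. Unless stated otherwise, $J$ is nonconstant on $\mathcal F$.

**Definition 2.1 (Peak).** A policy $x\in\mathcal F$ is a *peak* if it locally maximizes $J$ on $\{x'\in\mathcal F:m(x')\le m(x)\}$.

Every local maximizer of (1) is a peak of its face.

### 2.2 Sensitivity identities and flows

Define the visitation, advantage, and interaction terms

$$
q_i=\mu^\top Re_i,\qquad a_i=\Delta r_i+\gamma d_i^\top V,\qquad b_{ij}=\gamma d_i^\top Re_j,\qquad B=(b_{ij}).
$$

The standard identities, recorded in [12], are $\partial_iJ=q_ia_i$ and $H_{ij}=q_ib_{ij}a_j+q_jb_{ji}a_i$, where $H=\nabla^2J$. For two policies $x,x'$, we write $q=q(x)$, $q'=q(x')$ and $\delta=x'-x$.

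We work with signed occupancy measures. Let $x^\circ$ be the vertex of $\overline{\mathcal F}$ that vanishes on $F$. A *flow* is a pair $f=(\sigma,\theta)\in\mathcal L=\mathbb R\times\mathbb R^F$. Associate with it the linear quantities

$$
W^\top=\Big(\sigma\mu^\top+\gamma\sum_{i\in F}\theta_id_i^\top\Big)R(x^\circ),\qquad w=W_F,\qquad \omega=W^\top r(x^\circ)+\sum_{i\in F}\theta_i\Delta r_i .
$$

Thus $w$ counts visits, $\theta$ counts uses of the proposed actions, and $\omega$ is the return. The deviation of $f$ from a policy $x$ is $\eta^x=\theta-xw$.

**Lemma 2.2 (Change of policy).** *Let $x$ lie in the affine hull of $\mathcal F$, with $R(x)$ defined. Every flow satisfies*

$$
w=\sigma q(x)+B(x)^\top\eta^x,\qquad \omega=\sigma J(x)+a(x)^\top\eta^x. \tag{2}
$$

*The map $f\mapsto(\sigma,\eta^x)$ is a linear bijection.*

*Proof.* The definitions give

$$
W^\top(I-\gamma P(x))=\sigma\mu^\top+\gamma\sum_i\eta_i^xd_i^\top,\qquad \omega=W^\top r(x)+\sum_i\eta_i^x\Delta r_i .
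$$

Multiply the first equation by $R(x)e_j$ and by $V(x)$ to obtain (2). The pair $(\sigma,\eta^x)$ determines $w$, and hence $\theta$. ∎

Let $f^x$ be the flow with $\sigma=1$ and $\eta^x=0$. It has $w=q(x)$ and $\omega=J(x)$. Applying (2) to $f^{x'}$ gives

$$
q'=q+B(x)^\top(\delta q'),\qquad J(x')-J(x)=a(x)^\top(\delta q'). \tag{3}
$$

The second identity is the performance difference lemma [7]. It shows that $q(x')$ is never the zero vector, since $J$ would otherwise be constant.

Call $x\in\mathcal F$ *stationary* if $qa=\lambda\mathbf 1$ for some $\lambda>0$. In that case $q>0$.

**Lemma 2.3 (Positive multiplier).** *Every peak is stationary.*

*Proof.* First-order optimality gives $qa=\lambda\mathbf 1$ with $\lambda\ge0$. All policies in $\mathcal F$ have the same transition graph, so their visitation vectors have the same zeros. If $\lambda=0$, then $q'a=0$ for every $x'\in\mathcal F$. By (3), $J$ would be constant on $\mathcal F$. ∎

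## 3 Optima on a face

This section describes all peaks with a given face and return. Theorem 3.1 identifies the directions in which curvature can vanish. Lemma 3.2 transfers this information to flows, and Theorem 3.3 uses it to compare two peaks.

### 3.1 An exact second-order test

At a stationary point, define

$$
K_{ji}=\frac{q_ib_{ij}}{q_j}=\partial_i\log q_j,\qquad N(x)=\{v\in\mathbf 1^\perp:Kv\in\mathbb R\mathbf 1\}.
$$

Then $H=\lambda(K+K^\top)$. A direction in $N(x)$ preserves mass and changes all mixed-row visitations at the same relative rate. Such a direction has $v^\top Hv=0$.

**Theorem 3.1 (Local optimality).** *A stationary point $x$ is a peak if and only if*

$$
v^\top H(x)v<0\quad\text{for every }v\in\mathbf 1^\perp\setminus N(x). \tag{4}
$$

*In that case $J$ and $m$ are constant on the flat $(x+N(x))\cap\mathcal F$. There is also $c>0$ such that*

$$
J(x')\le J(x)-c\operatorname{dist}(x'-x,N(x))^2
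$$

*for all $x'\in\mathcal F$ near $x$ with $m(x')=m(x)$.*

Appendix A gives the proof. We call a peak *strict* when $N(x)=\{0\}$. By the theorem, these are exactly the strict local maximizers in Definition 2.1.

At a rational point, (4) can be checked in polynomial time by a semidefiniteness test and a kernel computation. This also decides local optimality in (1) at a stationary point of mass $k$, provided no integral coordinate has $\partial_iJ=\lambda$. One additionally checks that $\partial_iJ<\lambda$ where $x_i=0$ and that $\partial_iJ>\lambda$ where $x_i=1$. These signs are necessary. When they hold, any nearby policy is improved by restoring its integral coordinates through exchanges with a mixed row.

### 3.2 Uniqueness

Let $\mathcal L_T=\{f:\omega=\sigma T\}$, and define

$$
\mathcal E_x(f)=\sum_{i\in F}\frac{w_i\,\eta_i^x}{q_i(x)^2}.
$$

The space $\mathcal L_T$ depends on the face and on $T$, but not on a policy.

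**Lemma 3.2 (Curvature on flows).** *Let $x$ be a peak with return $T$. Then $\dim\mathcal L_T=n$ and $\mathcal E_x\le0$ on $\mathcal L_T$. For $f\in\mathcal L_T$,*

$$
\mathcal E_x(f)=0\iff \eta^x/q\in N(x)\iff w\in\mathbb Rq .
$$

*Proof.* Put $u=\eta^x/q$. Since $a=\lambda/q$, equation (2) identifies $\mathcal L_T$ with the hyperplane $\mathbf 1^\top u=0$. It also gives $w/q=\sigma\mathbf 1+Ku$. Hence $\mathcal E_x(f)=u^\top Ku=u^\top Hu/(2\lambda)$, and (4) applies. ∎

**Theorem 3.3 (One flat per face and return).** *If $x,x'\in\mathcal F$ are peaks with the same return, then $x'-x\in N(x)$. In particular, they have the same mass, and $J$ is constant on the segment between them.*

*Proof.* Let $T$ be the common return, and set

$$
\mathcal U=\{w:f\in\mathcal L_T\},\qquad \Theta=\{\theta:f\in\mathcal L_T,\ w=0\}.
$$

By (2), a flow with $w=\theta=0$ is zero. Therefore $\dim\mathcal U+\dim\Theta=n$.

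Take $f,f_0\in\mathcal L_T$, where $f_0$ has zero visitation on $F$ and action counts $\theta_0$. For every real $t$,

$$
0\ge\mathcal E_x(f+tf_0)=\mathcal E_x(f)+t\,\theta_0^\top(w/q^2).
$$

Thus multiplication by $q^{-2}$ maps $\mathcal U$ into $\Theta^\perp$. The same holds for $q'^{-2}$. Multiplication by the positive vector $q^{-2}+q'^{-2}$ is injective, so it maps $\mathcal U$ onto $\Theta^\perp$.

Since $f^x\in\mathcal L_T$, we have $q\in\mathcal U$ and hence $1/q\in\Theta^\perp$. There is therefore a flow $f\in\mathcal L_T$ with

$$
(q^{-2}+q'^{-2})\,w=1/q,\qquad\text{that is,}\qquad w=\frac{q\,q'^2}{q^2+q'^2}.
$$

Use $\eta^{x'}=\eta^x-\delta w$ and $\sum_i\eta_i^x/q_i=0$ to obtain

$$
\mathcal E_x(f)+\mathcal E_{x'}(f)=-\sum_{i\in F}\delta_i\Big(\frac{q_iq_i'}{q_i^2+q_i'^2}\Big)^2. \tag{5}
$$

The left side is nonpositive by Lemma 3.2. Repeating the construction with $x$ and $x'$ interchanged reverses the sign of the right side. Both sides of (5) must vanish, so $\mathcal E_x(f)=0$.

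Lemma 3.2 now makes $w/q$ constant. Hence $q'=\alpha q$ for a scalar $\alpha>0$. The flow $f^{x'}\in\mathcal L_T$ has visitation $\alpha q$ and $\eta^x/q=\alpha\delta$. Applying Lemma 3.2 to it gives $\delta\in N(x)$. ∎

**Corollary 3.4 (The optimal set).** *The maximizers of (1) in any face of the cube form a convex set. The full optimal set is a union of at most $3^d$ polytopes.*

*Proof.* Suppose $\mathcal F$ contains a maximizer $x$. If $J$ is constant on $\mathcal F$, the maximizers there are $\mathcal F\cap\mathcal C_k$. Otherwise Theorems 3.1 and 3.3 identify them with $(x+N(x))\cap\mathcal F$. The closure of either set is a polytope of maximizers. ∎

## 4 A convex program for each face

Uniqueness alone does not locate a peak. We now construct a convex subset of $\{J\ge T\}$ that contains it.

Suppose $\mathcal F$ contains a strict peak $x$ with return $T$. If $f\in\mathcal L_T$ has $w=0$, Lemma 3.2 gives $\eta^x=0$, and then (2) gives $f=0$. So $f\mapsto w$ is a bijection from $\mathcal L_T$ onto $\mathbb R^F$, and there is a matrix $G$ with

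$$
\theta=Gw\quad\text{on }\mathcal L_T .
$$

Gaussian elimination computes $G$ from the model, the face, and $T$, without knowledge of $x$. Define

$$
M(z,s)=\operatorname{diag}(e^{-s})\,G\operatorname{diag}(e^{s})-\operatorname{diag}(z),\qquad
\Lambda(z,s)=\lambda_{\max}\Big(\frac{M(z,s)+M(z,s)^\top}{2}\Big).
$$

The following lemma is a variant of the theorem of Sezginer and Overton [13].

**Lemma 4.1 (Convex scaling).** *The function $\Lambda$ is jointly convex in $(z,s)$.*

*Proof.* For complex $\tau$, let $M_\tau=M(z+\tau z^1,s+\tau s^1)$. The function $\tau\mapsto\max_{\|v\|=1}\operatorname{Re}v^*M_\tau v$ is a continuous supremum of harmonic functions, so it is subharmonic. Changing $\operatorname{Im}\tau$ conjugates $M_\tau$ by a diagonal unitary and adds a skew-Hermitian matrix. Neither operation changes the maximum. A subharmonic function of $\operatorname{Re}\tau$ alone is convex, and for real $\tau$ this one equals $\Lambda$. ∎

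**Theorem 4.2 (Convex recovery).** *Let $x\in\mathcal F$ be a strict peak with return $T$. Consider the convex program*

$$
\min\ m(z)\quad\text{subject to}\quad z\in\overline{\mathcal F},\quad s\in\mathbb R^F,\quad\Lambda(z,s)\le0. \tag{6}
$$

*Every feasible point has $J(z)\ge T$. The minimum is attained, and every minimizer has $z=x$.*

*Given $\mathcal F$ and rational $T$, one can compute $z\in\overline{\mathcal F}$ with $m(z)\le m(x)+\varepsilon$ and $J(z)\ge T-\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Corollary 4.3 (Global optimization).** *A policy in $\mathcal C_k$ with return within $\varepsilon$ of the optimum can be computed in time $3^d$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

Appendix B proves both statements. The corollary needs no strictness assumption, because a flat can be followed to a smaller face.

**Choosing the face.** The full problem is NP-hard even for $k=1$. Take a graph on $d$ vertices with adjacency matrix $E$, and start uniformly at a vertex. The baseline action enters a zero-reward sink. The proposed action earns one, moves to each neighbour with probability $\alpha=1/(4d^2)$, and otherwise enters the sink. On $\mathcal C_1$, expanding the resolvent gives

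$$
0\le d\,J(x)-m(x)-\gamma\alpha\,x^\top Ex\le2(\gamma\alpha)^2 .
$$

By the Motzkin–Straus theorem [9], the maximum of $x^\top Ex$ on the simplex is $1-1/c$, where $c$ is the clique number. The optimal return, to inverse polynomial accuracy, therefore determines $c$.

## 5 Peaks with different returns

Theorem 3.3 settles the structure of global optima. Could a face also contain a worse peak with the same mass? Either of two conditions rules this out.

**Theorem 5.1 (Ordering by mass).** *Let $x,x'\in\mathcal F$ be peaks with $J(x')>J(x)$. Then $m(x')>m(x)$ in each of the following cases.*

*(a) Every $i\in F$ satisfies $\max\{x_i,x_i'\}\le10/11$ or $P^1_{i\cdot}\ge P^0_{i\cdot}/11$ entrywise.*

*(b) Some $i\in F$ satisfies $b_{ij}(x)=0$ for all $j\in F$.*

Appendix C interpolates between the two curvature forms and applies the maximum principle.

Condition (a) holds on every face when each proposed row retains at least $1/11$ of its baseline row. This includes the coupled suite of [12], whose rows retain at least $35\%$. Condition (b) holds on every face when the full $d\times d$ matrix $B(0)$ has acyclic support, as in the hard class $\mathfrak B_3$ of [12]. Indeed, $B(x)=B(0)(I-\operatorname{diag}(x)B(0))^{-1}$, so the last mixed row in a topological order qualifies.

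**Corollary 5.2 (Local search).** *Two local maximizers of (1) in the same face lie on one flat whenever (a) or (b) holds. For every MDP and every price $\lambda>0$, the function $J-\lambda m$ is constant on the segment between any two of its local maximizers in the same face.*

*Proof.* In the first claim, both policies have mass $k$ by Lemma 2.3. Theorem 5.1 makes their returns equal, and Theorem 3.3 applies.

For the second claim, halve $\mu$ and spread the remaining initial probability over $2d$ new absorbing states. Give each a reward-only edit with weight $t_j$, scaled so that the new return is $\frac12(J(x)+\lambda\sum_jt_j)$. Extend each local maximizer by

$$
t_j=\frac{3d/2-m(x)}{2d}\in\Big[\frac14,\frac34\Big].
$$

The extensions are peaks of mass $3d/2$ in one face, on which the new return is nonconstant. The new rows satisfy (b). Theorems 5.1 and 3.3 place the extensions on one flat, along which $J-\lambda m$ is constant. ∎

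## 6 Conclusion

The return of a row-mixture policy can oscillate along a segment, yet a single budget makes its optima rigid. A face and a return determine at most one flat of local optima. Curvature is strictly negative transverse to that flat, and a convex program recovers the optimum when the flat is a point. Solving the relaxation therefore reduces to choosing which rows to leave, mix, and replace.

**Scope and extensions.** The results concern a known finite MDP with two actions per editable row. Section 1.1 shows that the single-constraint assumption is needed. We have not proved Theorem 5.1 without (a) or (b), and we know no counterexample. It thus remains open whether, outside these cases, a face can contain local optima of equal mass and different returns. The algorithms are approximate and do not determine the complexity of exact return thresholding.

## A Proof of Theorem 3.1

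**Coordinates on the level set.** For $x'$ near $x$, put $\tilde u=\delta q'/q$. The map $\delta\mapsto\tilde u$ has derivative $I$ at zero, so it is a local diffeomorphism. Equation (3) becomes

$$
\delta=\frac{\tilde u}{\mathbf 1+K\tilde u},\qquad J(x')-J(x)=\lambda\,\mathbf 1^\top\tilde u .
$$

Let $C=\Pi K\Pi$ and $A=-(C+C^\top)/2$. On $\mathbf 1^\perp$, make the further local change of variables $u=\tilde u/(1+\mathbf 1^\top K\tilde u/n)$. The level set of $J$ near $x$ is then

$$
x'=x+\frac{u}{\mathbf 1+Cu},\qquad u\in\mathbf 1^\perp\text{ small}. \tag{7}
$$

Along it, the excess mass $m(x')-m(x)$ equals

$$
\Phi(u)=\sum_i\frac{u_i}{1+(Cu)_i}=u^\top Au+\sum_i\frac{u_i(Cu)_i^2}{1+(Cu)_i}. \tag{8}
$$

Also $u^\top Hu=-2\lambda\,u^\top Au$ on $\mathbf 1^\perp$, and $N:=N(x)=\mathbf 1^\perp\cap\ker C$.

For small $u\in N$, equation (7) gives $J(x+u)=J(x)$. Analyticity extends this identity to the convex set $(x+N)\cap\mathcal F$.

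**Sufficiency and decay.** Assume (4), and write $D=\operatorname{dist}(u,N)$. Then $u^\top Au\ge2c_0D^2$ for some $c_0>0$, while $\|Cu\|\le\|C\|D$. The last sum in (8) is $O(\|u\|D^2)$. Hence $\Phi(u)\ge c_0D^2$ for small $u$.

Let $x'$ be near $x$ with the same mass. By the implicit function theorem, $x'+t\mathbf 1$ lies on the level set for some small $t$. If $u$ is its coordinate in (7), then $nt=\Phi(u)\ge c_0D^2$. All partial derivatives exceed $\lambda/2$ near $x$, so

$$
J(x)-J(x')\ge\lambda nt/2\ge\lambda c_0D^2/2 .
$$

Both $x'-x$ and $N$ are orthogonal to $\mathbf 1$. Therefore

$$
\operatorname{dist}(x'-x,N)\le\operatorname{dist}\Big(\frac{u}{\mathbf 1+Cu},N\Big)\le D+O(\|u\|D)\le2D .
$$

This proves the decay bound. A nearby policy of smaller mass is strictly improved by raising its mixed coordinates equally until its mass is $m(x)$. Thus $x$ is a peak.

**Necessity: a fourth-order identity.** Let $x$ be a peak. Then $\Phi\ge0$ near zero. Otherwise a nearby point of the level set would have spare mass, and spending it would increase $J$. It follows that $A\succeq0$. Put $Z=\mathbf 1^\perp\cap\ker A$. We must show that $CZ=\{0\}$.

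Take $v\in Z$, and set $\zeta=Cv$ and $\nu=v\zeta$. Then $\mathbf 1^\top\nu=v^\top Cv=0$. For $h\in\mathbf 1^\perp$, expanding (8) gives

$$
\Phi(tv+t^2h)=t^3\,v^\top\zeta^2+t^4\,\Gamma(h)+O(t^5),
$$

where

$$
\Gamma(h)=h^\top Ah+(h-\nu)^\top\zeta^2+2\nu^\top Ch .
$$

Nonnegativity for both signs of $t$ forces the cubic coefficient to vanish. It then forces $\Gamma\ge0$ on $\mathbf 1^\perp$. But

$$
\Gamma(\nu)=\nu^\top A\nu+2\nu^\top C\nu=-\nu^\top A\nu\le0 .
$$

Hence $\nu\in Z$, and $\nu$ minimizes $\Gamma$. The gradient condition is $\Pi\zeta^2+2C^\top\nu=0$, and $A\nu=0$ gives $C^\top\nu=-C\nu$. We have proved that

$$
v\in Z,\ \ \zeta=Cv\quad\Longrightarrow\quad v\zeta\in Z,\ \ C(v\zeta)=\tfrac12\Pi\zeta^2 . \tag{9}
$$

**Necessity: the contradiction.** By (9), the space $\mathbb R\mathbf 1+CZ$ is closed under componentwise squaring. Polarization shows that it is closed under products.

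Suppose $CZ\ne\{0\}$. Since $CZ\subseteq\mathbf 1^\perp$, this algebra contains a nonconstant vector. Applying a Lagrange interpolation polynomial to that vector produces the indicator $\chi$ of a nonempty proper subset of $F$.

Write $\zeta=\Pi\chi=\chi-\alpha\mathbf 1$, a nonzero element of $CZ$. Then $\Pi\zeta^2=(1-2\alpha)\zeta$. For every $v\in Z$ with $Cv=\zeta$, equation (9) gives

$$
v\chi=v\zeta+\alpha v\in Z,\qquad C(v\chi)=\big(\tfrac12-\alpha\big)\zeta+\alpha\zeta=\tfrac12\zeta. \tag{10}
$$

Choose one such $v$ and put $\hat v=2v\chi$. Then $\hat v\in Z$ and $C\hat v=\zeta$, so (10) applies to $\hat v$. Since $\hat v\chi=\hat v$, it yields $\zeta=\zeta/2$. This contradiction proves (4). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

**Feasibility of the peak.** Let $M^\star=M(x,\log q)$. For $v\in\mathbb R^F$, let $f\in\mathcal L_T$ have $w=qv$. Then $M^\star v=\eta^x/q$, so $v^\top M^\star v=\mathcal E_x(f)$. Lemma 3.2 gives

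$$
M^\star\mathbf 1=0,\qquad v^\top M^\star v<0\quad\text{for }v\notin\mathbb R\mathbf 1. \tag{11}
$$

Thus $\Lambda(x,\log q)=0$.

**Return guarantee.** Let $r_{\max}$ bound the absolute endpoint rewards, and let $0<t\le(1-\gamma)/4$. On $[0,1+t]^d$, each row of $P$ has $\ell_1$ norm at most $1+2t$. Hence $R$ is defined there, with $\|R\|_\infty\le2/(1-\gamma)$. It follows that $|a_i|\le10r_{\max}/(1-\gamma)$. The full gradient therefore has $\ell_1$ norm at most $L_J=20r_{\max}/(1-\gamma)^2$.

We claim that, for $z\in\overline{\mathcal F}$,

$$
\Lambda(z,s)<t\quad\Longrightarrow\quad J(z)\ge T-tL_J. \tag{12}
$$

Choose $t_0>0$ so small that $x+t_0\mathbf 1\in\mathcal F$ and $J(x+t_0\mathbf 1)>T$. The function $\Lambda$ is negative at $(x+t_0\mathbf 1,\log q)$ and at $(z+t\mathbf 1,s)$. By Lemma 4.1, it is negative on the segment between them, so $M$ is nonsingular there.

Suppose a point $(y,s')$ of this segment had $J(y)=T$. Then $f^y\in\mathcal L_T$, so $(G-\operatorname{diag}(y))q(y)=0$. Since $q(y)\ne0$, the matrix $M(y,s')$ would be singular. Thus $J-T$ stays positive, and $J(z+t\mathbf 1)>T$. The gradient bound proves (12). Letting $t\downarrow0$ shows that every feasible point of (6) has $J(z)\ge T$.

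**Optimality.** Suppose $(z,s)$ is feasible, with $z\ne x$ and $m(z)\le m(x)$. By convexity, every point between $x$ and $z$ has return at least $T$ and mass at most $m(x)$. This contradicts strictness of the peak.

**A bound on the scaling.** If $n=1$, the scaling is irrelevant and we take $L=1$ below. Otherwise draw an arc $i\to j$ when $i\ne j$ and $G_{ij}\ne0$.

This graph is strongly connected. If a nonempty proper set with indicator $\chi$ had no outgoing arc, then $\chi^\top M^\star\chi=\chi^\top M^\star\mathbf 1=0$, contrary to (11).

Let $G_{\max}$ and $G_{\min}$ be the largest and smallest nonzero absolute entries of $G$. By (11),

$$
|M^\star_{ij}+M^\star_{ji}|\le|M^\star_{ii}|+|M^\star_{jj}|\le2G_{\max}+2 .
$$

On an arc with $q_j\ge q_i$, we have $|M^\star_{ji}|\le G_{\max}$ and $|M^\star_{ij}|\ge G_{\min}q_j/q_i$. Every arc therefore satisfies $q_j/q_i\le(3G_{\max}+2)/G_{\min}$. Following paths gives

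$$
|\log q_i-\log q_j|\le L:=n\Big\lceil\log_2\frac{3G_{\max}+2}{G_{\min}}\Big\rceil .
$$

The number $L$ is polynomial in the input length. Adding a constant to $s$ leaves $M$ unchanged, so the peak remains feasible with $s\in[-L,L]^F$.

**Computation.** We use the following consequence of the ellipsoid method [5, Chapter 4]. Suppose a convex function on a rational box can be evaluated to any number of bits in polynomial time. Suppose also that its values and Lipschitz constant have known bounds of polynomial bit length. Then it can be minimized to additive error $t$ in time polynomial in the input length and $\log(1/t)$.

Apply this on $\overline{\mathcal F}\times[-L,L]^F$ to

$$
m(z)+\frac{d+2}{t}\max\{\Lambda(z,s),0\}.
$$

The bound on $L$ supplies all the hypotheses. The output has objective at most $m(x)+t\le d+1$. Hence $m(z)\le m(x)+t$ and $\Lambda(z,s)<t$. Take $t=\min\{\varepsilon/(1+L_J),(1-\gamma)/4\}$ and apply (12). ∎

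### B.2 Proof of Corollary 4.3

Let $J^\star$ be the optimum of (1), and let $T\le J^\star$ be rational. Among the minimizers of $m$ on $\{x\in[0,1]^d:J(x)\ge T\}$, choose $x$ with the fewest mixed rows. Then $m(x)\le k$.

Suppose $x$ is not binary. A mixed coordinate can be lowered, so minimality implies that $J(x)=T$ and that $J$ is nonconstant on its face. It also implies that $x$ is a peak, since a better point of no greater mass in that face could be lowered in the same way. If $N(x)\ne\{0\}$, following the flat to the boundary would reduce the number of mixed rows. So $x$ is a strict peak.

For a trial value $T$, run the algorithm of Appendix B.1 on every face where $G$ is defined. Its running time does not depend on whether a peak exists. Add all binary policies to the outputs, lower coordinates of each candidate until it lies in $\mathcal C_k$, and evaluate the returns exactly.

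Use internal accuracy $\varepsilon/(2+2L_J)$. If $T\le J^\star$, some resulting policy has return at least $T-\varepsilon/2$. Each trial therefore either supplies such a policy or certifies that $T>J^\star$. Bisect on $[-r_{\max}/(1-\gamma),\,r_{\max}/(1-\gamma)]$ until the interval has length at most $\varepsilon/2$, keeping the best policy found. ∎

## C Proof of Theorem 5.1

### C.1 Interpolating the curvature forms

For $\rho>0$, define

$$
\pi=q^2+\rho^2q'^2,\qquad z=\frac{q^2x+\rho^2q'^2x'}{\pi}\in\mathcal F,\qquad \mathcal Q_\rho(f)=\sum_i\frac{w_i\eta_i^z}{\pi_i}.
$$

We claim that $\mathcal Q_\rho$ has at most one positive eigenvalue on $\mathcal L$.

Put $y=\eta^z/\pi$ and $\zeta=B(z)y$. On the hyperplane $q(z)^\top y=0$, equation (2) gives $\mathcal Q_\rho(f)=\sum_i\pi_iy_i\zeta_i$. The resolvent identity gives

$$
B(z)=B(x)+B(x)\operatorname{diag}(z-x)B(z),\qquad q(z)^\top=q^\top+q^\top\operatorname{diag}(z-x)B(z).
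$$

Thus $y^0=y+(z-x)\zeta$ satisfies $B(x)y^0=\zeta$ and $q^\top y^0=0$. The second-order condition at $x$, applied to $v=qy^0\in\mathbf 1^\perp$, yields

$$
\sum_iq_i^2y_i^0\zeta_i=v^\top Kv\le0 .
$$

Likewise, $y^1=y+(z-x')\zeta$ satisfies $\sum_iq_i'^2y_i^1\zeta_i\le0$. The definition of $z$ gives $q^2y^0+\rho^2q'^2y^1=\pi y$. Hence $\mathcal Q_\rho\le0$ on the hyperplane, proving the claim.

### C.2 A reference flow

For a flow $\bar f$ with deviations $\bar\eta^x$ and $\bar\eta^{x'}$, define

$$
g(p)=\sum_i\frac{\bar\eta_i^xq_i+p\,\bar\eta_i^{x'}q_i'}{(q_i+pq_i')^2}.
$$

We choose $\bar f$ with three properties:

1. $\mathcal Q_\rho(\bar f)\ge0$ for every $\rho>0$.
2. The function $g$ has no zero in $\operatorname{Re}p\ge0$.
3. The function $p\,g(p)$ has a nonzero limit at infinity.

In case (b), take $\sigma=0$ and let $\bar\eta^x$ be the unit vector of the designated row $i$. By (2), this flow has $w=0$. Hence $\mathcal Q_\rho(\bar f)=0$ and $g(p)=1/(q_i+pq_i')$, as required.

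In case (a), put $\bar x_i=1$ if $\max\{x_i,x_i'\}\le10/11$, and put $\bar x_i=11/10$ otherwise. The matrix $P(\bar x)$ is stochastic, so $\bar q=q(\bar x)$ is nonnegative and nonzero. Take $\bar f=f^{\bar x}$. Since $\bar x$ exceeds $x$, $x'$ and $z$ on $F$, properties 1 and 3 hold.

For property 2, put

$$
\kappa_i=\frac{\bar x_i-x_i'}{\bar x_i-x_i}\in\Big[\frac1{11},11\Big].
$$

Then $g$ is a nontrivial nonnegative combination of the terms $(1+\kappa_iu_i)/(1+u_i)^2$, where $u_i=pq_i'/q_i$. For $u=te^{\mathrm i\vartheta}$ with $t\ge0$ and $|\vartheta|\le\pi/2$,

$$
\begin{aligned}
|1+u|^4\operatorname{Re}\Big[e^{\mathrm i\vartheta/2}\frac{1+\kappa u}{(1+u)^2}\Big]
&=\cos\tfrac\vartheta2\,(1+2t+2\kappa t^2+\kappa t^3)+\cos\tfrac{3\vartheta}2\,(\kappa t+t^2)\\
&\ge\cos\tfrac\vartheta2\,\big[1+(2-\kappa)t+(2\kappa-1)t^2+\kappa t^3\big].
\end{aligned}
$$

For $1\le\kappa\le11$, the quadratic part of the last bracket has discriminant $\kappa^2-12\kappa+8<0$. The bracket is therefore positive. Replacing $(\kappa,t)$ by $(1/\kappa,1/t)$ divides it by $\kappa t^3$, which covers $1/11\le\kappa\le1$.

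All $u_i$ have the argument of $p$. The terms of $g(p)$ thus lie in a common open half-plane, and property 2 follows.

### C.3 A boundary inequality

Define

$$
h(p)=\sum_i\frac{\delta_iq_iq_i'}{(q_i+pq_i')^2},\qquad \psi(p)=\frac{h(p)}{g(p)^2}.
$$

Set $p=\mathrm i\rho$, and extend $\mathcal Q_\rho$ to a symmetric complex bilinear form. We have $\pi=(q+pq')(q-pq')$ and $z-x=-p^2\delta q'^2/\pi$. The complex flow $\phi=f^x-pf^{x'}$ therefore has

$$
w=q-pq',\qquad \eta^z=-\frac{p\,\delta qq'}{q+pq'} .
$$

Write $\phi^*$ for its complex conjugate. Substitution gives

$$
\mathcal Q_\rho(\phi,\phi)=-p\,h(p),\qquad \mathcal Q_\rho(\phi,\phi^*)=0,\qquad 2\mathcal Q_\rho(\bar f,\phi)=g(p).
$$

The real flow $f=\operatorname{Im}(\phi/g(p))$ consequently satisfies

$$
\mathcal Q_\rho(\bar f,f)=0,\qquad \mathcal Q_\rho(f)=\tfrac12\operatorname{Re}\big(p\,\psi(p)\big)=-\tfrac\rho2\operatorname{Im}\psi(\mathrm i\rho).
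$$

Suppose $\mathcal Q_\rho(f)>0$. By Appendix C.1, the form is negative semidefinite on the $\mathcal Q_\rho$-orthogonal complement of $f$. This complement contains $\bar f$, and $\mathcal Q_\rho(\bar f)\ge0$. So $\bar f$ is orthogonal to the entire complement as well as to $f$. This contradicts $g(p)\ne0$. Hence

$$
\operatorname{Im}\psi(\mathrm i\rho)\ge0\quad\text{for every }\rho>0 .
$$

### C.4 Comparing the masses

By properties 2 and 3, the rational function $\psi$ has no pole in the closed first quadrant, including at infinity. Its imaginary part vanishes on the positive real axis and is nonnegative on the positive imaginary axis. The maximum principle gives $\operatorname{Im}\psi\ge0$ throughout the quadrant.

For real $p>0$, it follows that

$$
\psi'(p)=\lim_{t\downarrow0}\frac{\operatorname{Im}\psi(p+\mathrm it)}{t}\ge0 .
$$

By (3) and stationarity of $x$,

$$
h(0)=\sum_i\frac{\delta_iq_i'}{q_i}=\frac{J(x')-J(x)}{\lambda}>0 .
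$$

Thus $\psi$, and hence $h$, is positive on $[0,\infty)$. Each function $q_iq_i'/(q_i+pq_i')^2$ has integral one on this ray. Therefore

$$
m(x')-m(x)=\sum_i\delta_i=\int_0^\infty h(p)\,dp>0 .\qquad∎
$$
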